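# Stable Coding by Competitive Feature Detectors: Exact Conditions, and Development from Arbitrary Initial Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a competitive network with fixed plasticity stops recoding a finite set of spatial patterns, each of which is above threshold once learned. The sparse pattern theorem of Grossberg (1976) protects a code that is already built into the initial weights. We replace its hypothesis by a necessary and sufficient one, and then remove all assumptions on the weights. Let the patterns be practiced in random order, with frequencies that may drift but stay bounded away from zero. For patterns in general position, $N$ cells almost surely reach a stable code from every initial state if and only if the threshold sorts the patterns into groups that can be bisected into separated parts, $N-1$ levels deep. Sufficiency does not need general position. More cells can therefore do harm. We exhibit three patterns that two cells almost surely code stably, but that $N$ randomly initialized cells code stably with exponentially small probability. Corresponding criteria are proved for partial contrast and for online $k$-means with a small constant step.

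## 1. Introduction

Grossberg (1976) studied cortical cells that compete for spatial patterns, the winner being retuned towards the pattern it has won. Practice on one pattern can then change the response to another. His main result, Theorem 2 of that paper, shows that no such recoding occurs if the initial classifying vectors already divide the patterns into sparse classes.

This theorem concerns the persistence of a code, and leaves its development open. It has nevertheless been read more broadly. Grossberg inferred that a stable code becomes easier to obtain as cells are added. Rumelhart and Zipser (1985) summarized the theorem as saying that sparse patterns, or enough units, lead the network to a stable classification.

Later work took several directions. Carpenter and Grossberg (1987) stabilized the code by adding feedback and reset mechanisms. For competition by Euclidean distance, Bouton and Pagès (1997) proved ergodicity at constant gain under a convexity assumption on the support of the inputs. Dasgupta et al. (2022) proved convergence to stationary points when the inputs have a density and the gain suitably decays. Closest to the present paper is a result of Ackerman and Dasgupta (2014). They showed that sequential $k$-means, seeded with enough random data points, recovers with high probability a refinement of a "convex-nice" partition. Like Grossberg's theorem, this relies on a well-placed initial vector for each class. These results do not say which pattern sets the unmodified network will code stably regardless of its initial state.

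That question is answered below for random practice and patterns in general position. Section 3 sharpens Grossberg's condition to an exact one, and shows that random practice stabilizes a code in no other way. Section 4 contains the main result, Theorem 3. Section 5 decides when a large supply of cells helps. Section 6 treats two other rules of competition. All proofs are collected in the Appendix.

## 2. Classifying Vectors and Practice Schedules

The model is system (6)–(7) of Grossberg (1976). Let $\mathcal P$ be a finite set of *spatial patterns*, that is, nonnegative vectors in $\mathbb R^n$ whose coordinates add to 1. Cell $j=1,\dots,N$ has a *classifying vector* $z_j\in\mathbb R^n$, and $(z_1,\dots,z_N)$ is the *state*. Pattern $u$ sends cell $j$ the signal $S_j(u)=S(u,z_j)$, where $S(u,z)=u\cdot z$. Given a threshold $\varepsilon>0$, the cells that respond to $u$ are
$$W(u)=\{j: S_j(u)=\max_k S_k(u)>\varepsilon\}.\tag{1}$$
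While $u$ is practiced,
$$\dot z_j=x_j(u-z_j),\tag{2}$$
where $x_j=1/|W(u)|$ if $j\in W(u)$, and $x_j=0$ otherwise. Tied winners thus share the activity and stay tied, which is Grossberg's convention. If $x_j>0$, cell $j$ is *active* and *learns* $u$. We assume throughout that
$$u\cdot u>\varepsilon\qquad(u\in\mathcal P),\tag{3}$$
so that a perfectly learned pattern is above threshold.

The map $W$ is the *code*, and $\mathcal P_j=\{u:j\in W(u)\}$ is the *class* of cell $j$. A pattern in no class is *uncoded*. The code *stabilizes* if it is constant from some time on.

A *practice schedule* is any succession of time intervals, finitely many in each bounded period, in each of which one pattern is presented. *Random practice* consists of trials of a fixed duration $h>0$, whose patterns $\Theta_1,\Theta_2,\dots$ satisfy
$$\Pr(\Theta_m=u\mid\Theta_1,\dots,\Theta_{m-1})\ge p\qquad(u\in\mathcal P)\tag{4}$$
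for some $p>0$. Neither independence nor stationarity is required.

The patterns are in *general position* if, for each $u$, the numbers $\varepsilon$ and $u\cdot v$ $(v\in\mathcal P)$ are all different. This excludes only a set of configurations of measure zero. The convex hull of $A$ is written $H(A)$.

## 3. How Sparse Must the Patterns Be?

Put $\mathcal P_j^*=\mathcal P_j\cup\{z_j\}$. Grossberg's hypothesis is that the initial classes partition $\mathcal P$ and satisfy
$$\min\{u\cdot y:u\in\mathcal P_j,\ y\in\mathcal P_j^*\}>\max\{u\cdot y:u\in\mathcal P_j,\ y\in\mathcal P_k^*,\ k\ne j\},\tag{5}$$
with the left side tacitly above threshold. In (5) the worst case for one pattern is compared with the worst case for another. It suffices to make the comparison one pattern at a time.

Call a state *locked* if any two classes are equal or disjoint, and
$$\min_{y\in\mathcal P_j^*}u\cdot y\ \ge\ \max\bigl(\{\varepsilon\}\cup\{u\cdot y:y\in\mathcal P_k^*,\ k\notin W(u)\}\bigr)\qquad\text{whenever }u\in\mathcal P_j,\tag{6}$$
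$$u\cdot y\le\varepsilon\qquad\text{whenever $u$ is uncoded and } y\in\textstyle\bigcup_k\mathcal P_k^*.\tag{7}$$

**Theorem 1 (Locked States).** *Let the initial classes be pairwise equal or disjoint, as they are when there are no ties. Then every practice schedule leaves the code unchanged if and only if the initial state is locked. In that case, for each nonempty class, $D_j(t)=\operatorname{dist}(z_j(t),H(\mathcal P_j))$ is nonincreasing and*
$$D_j(t)\le D_j(0)\exp\Bigl(-\int_0^t x_j\Bigr).$$

*Remark.* This contains Grossberg's theorem, and the containment is strict. Let $\varepsilon=0.1$ and
$$a=(1,0,0),\qquad b=(0.5,\,0.25,\,0.25),\qquad c=(0.4,\,0.6,\,0).\tag{8}$$
The products are

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $a$ | 1 | 0.5 | 0.4 |
| $b$ | 0.5 | 0.375 | 0.35 |
| $c$ | 0.4 | 0.35 | 0.52 |

The state $z_1=a$, $z_2=c$ has classes $\{a,b\}$ and $\{c\}$ and is locked. It violates (5), since $b\cdot b<a\cdot c$.

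One might hope that random practice tolerates codes which a hostile schedule would destroy. The next theorem shows that it does not. Call $A\subseteq\mathcal P$ *cohesive* if $u\cdot v>\varepsilon$ for all $u,v\in A$. Call two disjoint nonempty sets *separated* if
$$u\cdot v>u\cdot w\quad\text{whenever $u,v$ lie in one of them and $w$ lies in the other.}\tag{9}$$
Here $u=v$ is allowed. For the inner product, this is the strict separation property of Balcan et al. (2008).

**Theorem 2 (Necessity of Sparseness).** *Let $\mathcal P$ be in general position and be practiced randomly, from any initial state. Almost surely, the code stabilizes if and only if the state becomes locked at a finite time. In that event the distinct nonempty classes are cohesive and pairwise separated, and $u\cdot v<\varepsilon$ whenever $u$ is uncoded and $v$ is coded.*

## 4. Coding from Arbitrary Initial Vectors

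An informal argument suggests what to expect. Suppose that only two cells ever win. They must divide the patterns into two separated classes. A third cell might lie in either class, and would be trapped there, so each class must be divisible again. Each further cell demands one more level.

Accordingly, say that every set *splits 0 times*. For $r\ge1$, say that $A$ *splits $r$ times* if it is a single pattern, or is the union of two separated sets that each split $r-1$ times. Call $\mathcal P$ *$N$-nested* if it can be partitioned into *groups* such that

(i) $u\cdot v>\varepsilon$ within each group, and $u\cdot v<\varepsilon$ between groups;

(ii) every group splits $N-1$ times.

If the threshold is below all the products, there is one group and only (ii) remains. A split of $A$ is easy to find: the part containing a given $u$ consists of the patterns having the largest products with $u$, so there are at most $|A|-1$ candidates.

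**Theorem 3 (Nested Patterns).**

*(a) If $\mathcal P$ is $N$-nested, then from every initial state of $N$ cells, and under every random practice, the code almost surely stabilizes.*

*(b) If $\mathcal P$ is in general position and is not $N$-nested, there is a nonempty open set of positive initial states from which, under every random practice, the code almost surely never stabilizes.*

*Remarks.* The criterion involves neither the trial duration nor the frequencies of the patterns. In (a), the initial vectors may be long, tied, below threshold, or crowded into one class.

There can be far more patterns than cells. Take the nodes of a complete binary tree of depth $d$ as features, and let each pattern be uniform on a path from the root to a leaf. The product of two patterns is the number of shared nodes divided by $(d+1)^2$. If $\varepsilon<(d+1)^{-2}$, these $2^d$ patterns are $N$-nested for every $N$. For $N\le d+1$, each may also be replaced by an arbitrary finite cloud of sufficiently close patterns.

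Unlike Theorem 1, part (a) cannot hold for all schedules. The patterns (8) are 2-nested. Start from $z_1=a$, $z_2=(0.45,0,0)$, and present $c,b,a$ cyclically, each for a long time. Cell 1 wins every presentation, so $z_2$ never moves. Yet $a\cdot z_1$ is close to $0.4$ after $c$ and close to $0.5$ after $b$. Hence $W(a)$ changes in every cycle.

## 5. Do More Cells Help?

The condition in Theorem 3 becomes more demanding as $N$ grows. This might be blamed on exceptional initial states, so we now choose the state at random.

**Theorem 4 (Many Cells).** *Let the initial vectors be independent samples from a fixed distribution that gives positive probability to every nonempty open subset of $(0,1)^n$. Given these vectors, let practice be random. There are constants $\kappa<\infty$ and $q<1$, independent of $N$, with the following properties.*

*(a) If $u\cdot u>u\cdot v$ for all distinct $u,v\in\mathcal P$, the code stabilizes with probability at least $1-\kappa q^N$.*

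*(b) If this condition fails and $\mathcal P$ is in general position, the code stabilizes with probability at most $\kappa q^N$.*

*Remark.* The condition in (a) holds if all patterns have the same Euclidean length. Normalizing the total activity does not ensure it. In (8), $b\cdot b<b\cdot a$. Two cells almost surely code these three patterns stably from any start, whereas a large randomly initialized network almost always recodes them forever.

## 6. Partial Contrast and Choice by Distance

Grossberg also proposed a partial contrast rule, which his theorem does not cover. Under this rule $W(u)=\{j:S_j(u)>\varepsilon\}$, and the responding cells have activities
$$x_j=f(S_j(u))\Big/\sum_{k\in W(u)}f(S_k(u)).\tag{10}$$
We take $f$ positive and locally Lipschitz on $[\varepsilon,\infty)$.

**Theorem 5 (Partial Contrast).** *Under rule (10), for every $N$, both parts of Theorem 3 hold with "$N$-nested" replaced by "1-nested".*

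Now let $\mathcal P$ be any finite subset of $\mathbb R^n$, and use (1)–(2) with $S(u,z)=-\|u-z\|^2$ and $\varepsilon=-\infty$. A trial without ties is then one step of online $k$-means, with $k=N$ and constant step $\eta=1-e^{-h}$. In the definition of splitting, call $A$ and $B$ separated if
$$\|u-v\|<\operatorname{dist}(u,H(B))\qquad(u,v\in A),\tag{11}$$
and likewise with $A$ and $B$ exchanged. General position now means that $\|u-v\|\ne\operatorname{dist}(u,H(B))$ for all distinct $u,v\in\mathcal P$ and all nonempty $B\subseteq\mathcal P\setminus\{u,v\}$.

**Theorem 6 (Nearest Vector).** *Let choice be by distance, and let practice be random.*

*(a) If $\mathcal P$ splits $N-1$ times, the code almost surely stabilizes from every initial state.*

*(b) Suppose that $\mathcal P$ is in general position and does not split $N-1$ times, and that $\eta\le1/(n+1)$. Then from almost every initial state in some nonempty open set, the code almost surely never stabilizes.*

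These results concern fixed plasticity. They give no bound on the time of the last recoding.

## Appendix

### Preliminaries

A *run* is a time interval during which one pattern $u$ is practiced. Let $\sigma=\max_kS_k(u)$. If $\sigma\le\varepsilon$, nothing moves. Otherwise $\dot\sigma=(u\cdot u-\sigma)/|W(u)|$. Thus $\sigma$ moves monotonically towards $u\cdot u$, does not reach it unless it started there, and by (3) stays above $\varepsilon$. An inactive cell becomes active only if $\sigma$ descends to its signal. Three facts follow.

**(R1)** An active cell stays active for the rest of the run, with $x_j\ge1/N$.

**(R2)** A cell that is inactive at the start, and has $S_j(u)\le S(u,u)$, does not move during the run.

**(R3)** Two cells that are tied on $u$ stay tied on $u$, and keep any tie that they have on another pattern.

For (R3), the two activities are equal, so $z_j-z_k$ is merely rescaled.

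If cell $j$ learns only patterns of $A$ during $[s,t]$, integration of (2) gives
$$z_j(t)=\lambda z_j(s)+(1-\lambda)y,\qquad y\in H(A),\qquad \lambda=\exp\Bigl(-\int_s^tx_j\Bigr)>0.\tag{A1}$$
Its distance from $H(A)$ is therefore multiplied by at most $\lambda$. This convexity argument is Grossberg's. It also shows that all vectors stay in a bounded set determined by $\mathcal P$ and the initial state.

A vector, or its cell, is *near* $A$ if its distance from $H(A)$ is less than $\delta$. Since $\mathcal P$ is finite, we can fix $\delta>0$ so that the following hold.

**(N1)** If $A,B$ are separated, $u\in A$, $y$ is near $A$ and $y'$ is near $B$, then $S(u,y)>S(u,y')$.

**(N2)** If $S(u,v)-\varepsilon$ has one strict sign for all $v\in A$, then $S(u,y)-\varepsilon$ has that sign for all $y$ near $A$.

### Proof of Theorem 1

Let the state be locked. Solve (2) with the activities prescribed by the initial code. We show that this trajectory retains that code, and hence is the true trajectory.

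Formula (A1) holds with $A=\mathcal P_j$ and a factor $\lambda_j>0$, where $\lambda_j=1$ for an empty class. Cells with the same class have the same activities, so their ties persist. Let $u\in\mathcal P_j\setminus\mathcal P_k$, and let $\alpha$ be the left side of (6). Writing $S_j$ for $S_j(u)$, we get from (A1) and (6)
$$S_j(t)-\alpha\ge\lambda_j(S_j(0)-\alpha)\ge0,\qquad \alpha-S_k(t)\ge\lambda_k(\alpha-S_k(0))\ge0.$$
Since $S_j(0)>S_k(0)$, addition gives $S_j(t)>S_k(t)$. For every $u\in\mathcal P_j$ we also have $S_j(t)-\varepsilon\ge\lambda_j(S_j(0)-\varepsilon)>0$. Uncoded patterns stay uncoded by (7). The assertions about $D_j$ follow from (A1).

Conversely, suppose that no schedule changes the code. Let $u\in\mathcal P_j\setminus\mathcal P_k$, so that these two classes are disjoint. Practice a pattern of $\mathcal P_j$ for a long time, and then a pattern of $\mathcal P_k$, omitting either run if desired. By (R1), this brings $(z_j,z_k)$ arbitrarily close to any prescribed point of $\mathcal P_j^*\times\mathcal P_k^*$. Likewise, a single $z_j$ can be brought arbitrarily close to any point of $\mathcal P_j^*$. Passing to the limit in the inequalities that define the code gives (6) and (7). ∎

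### Consequences of Random Practice

A *word* is a finite list of patterns for consecutive trials, and $u^L$ denotes $L$ trials of $u$. Steering a network by words of positive probability is familiar from work on self-organization (Cottrell and Fort, 1987). The form used here is the "extreme fairness" of Pnueli (1983).

**Lemma 1.** *Fix a set $\Gamma$ of states and a word $\omega$. Almost surely, if infinitely many trials start in $\Gamma$, then infinitely many of them begin an occurrence of $\omega$.*

*Proof.* Let $\omega$ have length $l$. From any fixed trial onwards, select successively the first trials that start in $\Gamma$ and are at least $l$ apart. By (4), the probability that $r$ of them exist and none begins $\omega$ is at most $(1-p^l)^r$. Let $r\to\infty$. ∎

We use only countably many pairs $(\Gamma,\omega)$, all from a family determined by the patterns and the initial state. We work on the event of probability one on which Lemma 1 holds for all of them. In particular, every word occurs infinitely often.

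Let $\Omega_j$ be the set of patterns that cell $j$ learns in infinitely many trials. The cell is *live* if $\Omega_j\ne\emptyset$, and *dead* otherwise. "Late" will mean after some finite time, which may depend on the trajectory. At late times cell $j$ learns only from $\Omega_j$, and dead cells are motionless.

**Lemma 2.**

*(a) At every late trial start, $j\in W(u)$ implies $u\in\Omega_j$.*

*(b) If $u\in\Omega_j$, then $u$ is a limit point of $z_j(t)$ as $t\to\infty$.*

*(c) If $j$ is live, then $\operatorname{dist}(z_j(t),H(\Omega_j))\to0$.*

*Proof.* For (a), apply Lemma 1 to the states with $j\in W(u)$ and the word $u$. For (b), apply it to the states from which a trial of $u$ activates $j$ at some moment, and to each word $u^L$. By (R1), cell $j$ has activity at least $1/N$ during the last $L-1$ of these trials. This proves (b). It also shows that $\int^\infty x_j=\infty$, so (A1) gives (c). ∎

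**Lemma 3.** *Let $A_1,\dots,A_K$ be pairwise separated. Let $J$ be a set of cells that learn only from $\bigcup A_i$ after time $t_0$. Suppose that at time $t_0$ each $A_i$ has a cell of $J$ near it. Then any cell of $J$ that is near $A_i$ at a time $t_1\ge t_0$ afterwards stays near $A_i$ and learns only from $A_i$.*

*Proof.* Choose a cell of $J$ near each $A_i$ at time $t_0$. As long as all chosen cells are near their sets, (N1) prevents each from winning a pattern of another set. By (A1), their distances from their hulls do not increase. There is thus no first time at which one of these distances reaches $\delta$. The same argument now applies to any other cell of $J$ from time $t_1$ on. ∎

Define the *team* of $A$ by
$$T(A)=\{j:\Omega_j\cap A\ne\emptyset\}.$$
Call $A$ *closed* if $\Omega_j\subseteq A$ for every $j\in T(A)$. Call it *occupied* if it is closed and cohesive and its team is nonempty.

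For occupied $A$, the whole team is near $A$ at late times, by Lemma 2(c). Hence (N2) and Lemma 2(a) give
$$\emptyset\ne W(u)\subseteq T(A)\qquad\text{for $u\in A$, at all late trial starts.}\tag{A2}$$
An occupied set is *united* if, at all late times, the cells of its team are tied on each of its patterns. The next lemma is the central step.

**Lemma 4.** *Let an occupied set $A$ be the union of separated sets $B$ and $C$. Then either $A$ is united, or $B$ and $C$ are both occupied.*

*Proof.* Consider only times after which every cell $j$ learns solely from $\Omega_j$. Suppose that at one such time $T(A)$ has a cell near $B$ and a cell near $C$. Lemma 3, with $J=T(A)$, and Lemma 2(b) show that $B$ and $C$ are closed. Their teams are nonempty by (A2) and Lemma 2(a). So both are occupied.

Assume from now on that there is no such time. We first claim:

(∗) *At every late trial start, a cell of $T(A)$ that is near $B$ belongs to $W(w)$ for every $w\in C$. The same holds with $B$ and $C$ exchanged.*

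Otherwise, by symmetry, there are $j\in T(A)$ and $w\in C$ such that infinitely many trials start with $j$ near $B$ and $j\notin W(w)$. By Lemma 1, arbitrarily late ones begin a long run of $w$. By (N1), $S_j(w)<S(w,w)$, so by (R2) cell $j$ does not move. By (A2) and (R1), another cell of $T(A)$ ends the run near $C$. This contradicts our assumption, and proves (∗).

Choose $u\in B$ and $w\in C$ to minimize $S(u,w)$ over $B\times C$, and call the minimum $\mu$. For $v\in B$, separation gives $S(u,v)>\mu$, while minimality and symmetry give $S(w,v)\ge\mu$. The same holds for $v\in C$ with $u$ and $w$ exchanged. Since $S$ is concave in its second argument, there is $\gamma>0$ such that
$$S(u,y)+S(w,y)\ge2\mu+3\gamma\qquad(y\in H(A)).$$
By Lemma 2(c), at late times
$$S_k(u)+S_k(w)>2\mu+2\gamma\qquad(k\in T(A)).\tag{A3}$$

Take $L$ large, and consider a late occurrence of the word $u^Lw^Lu^L$.

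After the first run, by (A2) and (R1), some $j\in T(A)$ is so close to $u$ that it is near $B$ and $S_j(w)<\mu+\gamma$. By (∗), $j\in W(w)$. So at the start of the second run, every cell has $S_k(w)\le S_j(w)<\mu+\gamma$.

Cell $j$ ends the second run so close to $w$ that it is near $C$ and $S_j(u)<\mu+\gamma$. By (∗), $j\in W(u)$. So at the end of the second run, every cell has $S_k(u)<\mu+\gamma$.

Suppose that some $k\in T(A)$ was inactive at the start of the second run. At that moment $S_k(w)\le S_j(w)<S(w,w)$, so by (R2) it did not move. Both upper bounds then apply to the same vector $z_k$, contrary to (A3).

Hence the whole team is active throughout the second run, and ends it near $C$. By (∗), the team is then tied on every pattern of $B$, and all its cells are active in the third run. By (R3) these ties survive that run, which leaves the team near $B$. By (∗), the team is now tied on every pattern of $C$ as well. Since its cells learn only from $A$, (R3) preserves all these ties forever. Thus $A$ is united. ∎

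**Lemma 5.** *Suppose that $\mathcal P$ is partitioned into pairwise separated, cohesive, closed sets, each of which splits $N-1$ times. Then the code stabilizes.*

*Proof.* We show by induction on $r$ that an occupied set $A$ which splits $r$ times, and has $|T(A)|\le r+1$, is a union of pairwise separated united sets.

If $r=0$, the team has one cell and $A$ is united.

If $A=\{u\}$, then at late times the team moves only in trials of $u$. A cell that is active in such a trial ends it with the largest signal for $u$. It still leads its team when the next trial of $u$ begins, so by (A2) it is active again. Eventually every cell of the team is active throughout every trial of $u$, and $A$ is united.

In the remaining case, apply Lemma 4 to a split of $A$ into two parts that split $r-1$ times. Unless $A$ is already united, both parts are occupied. Their teams are disjoint nonempty subsets of $T(A)$, so each has at most $r$ cells. Apply the induction hypothesis, noting that nonempty subsets of separated sets are separated.

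Taking $r=N-1$, we partition $\mathcal P$ into pairwise separated closed sets, each of which is united or has an empty team.

Let $u$ belong to a united set $A$. At late times the cells of $T(A)$ share one signal for $u$. By Lemma 2(c), (N1) and (N2), this signal exceeds $\varepsilon$ and the signal of every other live cell. By (A2), it exceeds the constant signals of the dead cells at all late trial starts. During a trial each vector moves along a segment, so concavity of $S(u,\cdot)$ extends this last inequality to the whole trial. Hence $W(u)=T(A)$ at all late times.

If $u$ belongs to a set with an empty team, Lemma 2(a) gives $S_k(u)\le\varepsilon$ for all $k$ at late trial starts. By linearity this also holds during the trials, and $W(u)=\emptyset$. ∎

### Proof of Theorem 2

A locked state keeps its code, by Theorem 1. Conversely, suppose that the code stabilizes, with final classes $\mathcal P_j$. Then $\Omega_j=\mathcal P_j$. Every word occurs at late times, and in the words below we let $L\to\infty$.

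Suppose that $u\in\mathcal P_j\cap\mathcal P_k$ and $v\in\mathcal P_j\setminus\mathcal P_k$. The word $u^Lv^L$ leaves $z_k$ close to $u$ and $z_j$ close to $v$. These cells are tied on $u$, so $u\cdot u=u\cdot v$, contrary to general position. Thus classes are equal or disjoint.

Let $u,v\in\mathcal P_j$. If $w$ is in a different class, the word $v^Lw^L$ gives $u\cdot v\ge u\cdot w$. The word $v^L$ gives $u\cdot v\ge\varepsilon$, and $u'\cdot v\le\varepsilon$ for every uncoded $u'$. These inequalities are strict by general position. The word $v^L$ also gives
$$u\cdot v\ge u\cdot z_k\qquad\text{for the final vector $z_k$ of every dead cell.}\tag{A4}$$

At late times each live cell is near its class. Conditions (6) and (7) then follow from these inequalities, (N1), and the definition of the code. ∎

### Proof of Theorem 3

(a) The groups are cohesive and pairwise separated. By (N2), a cell near a group $G$ is below threshold for all patterns outside $G$. By (A1), it stays near $G$ forever. Lemma 2(b) now shows that every group is closed, and Lemma 5 applies.

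(b) Join distinct patterns $u,v$ by an edge when $u\cdot v>\varepsilon$. In general position, products between different components of this graph are less than $\varepsilon$. As in (a), a cell near a component stays near it and learns only from it. We need two observations, valid for any $\mathcal P$ in general position.

**(O1)** *If a cell starts within $\delta$ of a pattern in a component $G$, and the code stabilizes, then every pattern of $G$ is finally coded.*

At every trial start this cell is above threshold for some pattern of $G$. Initially this follows from (3) and (N2). After a trial in which the cell moves, it follows from (R1). So some pattern of $G$ is finally coded. By Theorem 2, no edge joins a coded pattern to an uncoded one. This proves (O1).

Next let $A\subseteq\mathcal P$ have at least two patterns, and fix $u\in A$. Let $\ell$ be the orthogonal projection of $(1,\dots,1)$ onto the span of $A$. Then $\ell\cdot v=1$ for all $v\in A$. Call cells $j,k$ *rivals for $A$* if initially both are near $A$, and
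$$u\cdot z_j>\min_{v\in A}u\cdot v,\qquad u\cdot z_k>\min_{v\in A}u\cdot v,\qquad \ell\cdot z_j>1>\ell\cdot z_k.\tag{A5}$$
By general position, these conditions hold for the vectors $(1\pm s)\bar v$, where $\bar v$ is the centroid of $A$ and $s>0$ is small. Each rival can therefore be chosen freely in a nonempty open subset of $(0,1)^n$.

**(O2)** *If two rivals for $A$ never learn outside $A$, the code cannot stabilize with $A$ as one of its classes.*

Indeed, (A1) preserves (A5) at all finite times. If $A$ were a final class, (A4) would show that neither rival is dead. Their classes would be nonempty subsets of $A$, and hence equal to $A$ by Theorem 2. The rivals would then be tied on all of $A$. Since $\ell$ lies in the span of $A$, this gives $\ell\cdot z_j=\ell\cdot z_k$, contrary to (A5).

We now construct the initial states. Call a cell *silent* if all its signals are less than $\varepsilon$. Small positive vectors are silent, and a silent cell never moves.

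*Case 1: some component $G$ is not cohesive.* Start one cell within $\delta$ of a pattern of $G$, and let the others be silent. If the code stabilized, the class of this cell would contain $G$, by (O1). That class is cohesive by Theorem 2, which is a contradiction.

*Case 2: all components are cohesive.* Then some component $G=A_0$ does not split $N-1$ times. Suppose that $A_d$ does not split $N-1-d$ times. This forces $d\le N-2$ and $|A_d|\ge2$. If $A_d$ is the union of two separated sets, one of them does not split $N-2-d$ times. Call it $A_{d+1}$, and call the other $B_{d+1}$.

This process ends with a partition of $G$ into pairwise separated sets
$$B_1,\dots,B_d,\ A,\qquad d\le N-2,\quad |A|\ge2,\tag{A6}$$
where $A$ is not the union of two separated sets.

Start one cell near each $B_i$, add two rivals for $A$, and let the remaining cells be silent. The nonsilent cells learn only from $G$. By Lemma 3, each stays near its own set and learns only from that set. By (N1) and (N2), every pattern of $A$ is always coded, and only by the rivals. A stable code would make $A$ one class, contrary to (O2), or the union of two distinct classes. These would be separated by Theorem 2, contrary to the choice of $A$.

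In both cases the conditions imposed define a nonempty open set of positive initial states. ∎

### Proof of Theorem 4

Given finitely many nonempty open subsets of $(0,1)^n$, the probability that one of them contains no initial vector is at most $\kappa q^N$ for some $q<1$. Outside an event of this probability, every pattern has a cell within $\delta$ of it. In case (b) we may also assume that every subset of $\mathcal P$ with at least two patterns has a pair of rivals.

(a) The single patterns form cohesive, pairwise separated sets. They are closed, by Lemma 3 applied to all cells from time 0 and by Lemma 2(b). They split any number of times, so Lemma 5 applies.

(b) Suppose that the code stabilizes. By (O1) and Theorem 2, the distinct nonempty final classes partition $\mathcal P$ into pairwise separated sets. They are not all single patterns, since the condition in (a) fails. Let $A$ be a class with at least two patterns.

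Every one of these classes had a cell near it at time 0. Lemma 3 holds along each trajectory, so it applies to this partition from time 0. It shows that the rivals for $A$ never learned outside $A$. This contradicts (O2). ∎

### Proof of Theorem 5

During a run, each suprathreshold signal moves towards $u\cdot u>\varepsilon$, and the other cells are motionless. Since the signals are bounded, (R1) holds with $1/N$ replaced by a positive constant. Lemmas 1 and 2 therefore remain valid.

Let $\mathcal P$ be 1-nested. By Lemma 2(b), each live cell comes near a group. By (N2) and (A1), it stays there, and its class is exactly that group. Dead cells are eventually motionless, so their classes under (10) are also eventually constant. Thus the code stabilizes.

If $\mathcal P$ is in general position and is not 1-nested, use the initial states of Case 1 above. Only one cell is ever above threshold, so rules (1) and (10) coincide. ∎

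### Proof of Theorem 6

(a) An active cell approaches the practiced pattern, so the set of winners is constant during a run. This gives (R1) and (R2). Property (R3) follows from
$$\|v-\lambda z-(1-\lambda)u\|^2=\lambda\|v-z\|^2+(1-\lambda)\|v-u\|^2-\lambda(1-\lambda)\|u-z\|^2 .$$
Formula (A1) is unchanged. Property (N1) follows from (11) for small $\delta$, and (N2) is trivial. The signal $S$ is continuous, symmetric, and concave in its second argument.

Lemmas 1–5 use nothing else, except for linearity in the case of an empty team. That case cannot occur when $\varepsilon=-\infty$. Apply Lemma 5 to the partition with the single set $\mathcal P$.

(b) Construct (A6) with $G=\mathcal P$, and fix $u\in A$. Start one cell near each $B_i$. Start two cells near $A$, both satisfying
$$\|u-z\|<\max_{v\in A}\|u-v\|.\tag{A7}$$
Place the remaining cells so far away that they never win. These conditions define a nonempty open set. By Lemma 3, the cells near $B_1,\dots,B_d,A$ keep to their own sets. By (A1) and convexity, (A7) persists at all finite times.

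Each finite list of patterns and unique winners acts on the initial state by an invertible affine map. States in which two cells are equidistant from a pattern form a null set. After discarding countably many null sets, we may therefore assume that no tie ever occurs at a trial start.

Suppose that the code stabilizes. If one of the two cells coded all of $A$, long runs of a pattern $v\in A$ farthest from $u$ would bring it arbitrarily close to $v$. The other cell, now motionless, would then win $u$ by (A7). So the two final classes are disjoint nonempty sets $B,C$ with $B\cup C=A$.

We next use a standard covering argument for iterated function systems (cf. Sidorov, 2007). By Carathéodory's theorem, any $y\in H(B)$ is a convex combination in which some $v\in B$ has weight at least $1/(n+1)\ge\eta$. Hence $y=\eta v+(1-\eta)y'$ with $y'\in H(B)$. Iteration yields words in $B$ that bring the cell coding $B$ arbitrarily close to $y$, uniformly over bounded starting positions. The other cell does not move during these words. The same applies to $C$.

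Since all words occur at late times, stability implies
$$\|v-v'\|\le\operatorname{dist}(v,H(C))\qquad(v,v'\in B),\tag{A8}$$
and likewise with $B$ and $C$ exchanged. For $v\ne v'$, general position makes (A8) strict.

For $v=v'$, equality would mean that $v\in H(C)\setminus C$. For any $w\in C$, strict convexity of the squared norm would then give $\|w-v\|<\max_{w'\in C}\|w-w'\|$. This contradicts (A8) with $B$ and $C$ exchanged.

By symmetry, all these inequalities are strict. Hence $B$ and $C$ are separated, contrary to the choice of $A$. ∎
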